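# Sharp smoothness conditions for solving nonlinear operator equations with finitely many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which source conditions allow nonlinear ill-posed equations to be regularized by an algorithm that stops. The operators are strongly continuous maps between separable Hilbert spaces. No nonlinearity condition and no bound on the source element are imposed. A method of order $p$ knows the data and the noise level, but learns about the operator only from finitely many evaluations of it and of its first $p$ derivatives. We prove that such a method, convergent for all $C^{p+1}$ operators under the source condition with index function $\varphi$, exists if and only if $\varphi(\lambda)=O(\lambda^{1/(2p)})$. In particular, below the classical exponent $1/2$ every deterministic first order method fails for some injective quadratic operator, although Tikhonov regularization converges. If derivatives of all orders are available, a Hölder condition is necessary and sufficient for $C^\infty$ operators, and analytic operators need no source condition. The convergent methods in these statements use exhaustive search. At the exponent $1/2$ we also give an iteration with error $O(\sqrt\delta)$ and $O(1/\delta)$ evaluations as $\delta\to0$. It requires a $C^2$ operator with Lipschitz derivative and a unique minimum norm solution at which the derivative is injective, but no smallness or tangential cone condition.

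## 1 Introduction

This paper deals with the numerical solvability of ill-posed equations

$$F(x)=y, \tag{1.1}$$

where $F:X\to Y$ is a nonlinear map between Hilbert spaces and $y$ is known only through data $y^\delta$ with

$$\|y^\delta-y\|\le\delta . \tag{1.2}$$

For a suitable choice of $\alpha=\alpha(\delta)$, the global minimizers of the Tikhonov functional

$$J_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x-\bar x\|^2 \tag{1.3}$$

approach the solutions $x^\dagger$ closest to $\bar x$. Strong continuity of $F$ is enough for this [6, 19]. The result does not say how to find a minimizer, and the convergence theorems for implementable schemes assume more. Some restrict the nonlinearity, for instance by the tangential cone condition

$$\|F(z)-F(x)-F'(x)(z-x)\|\le c\,\|F(z)-F(x)\| \tag{1.4}$$

and its variants [7, 8], or by range invariance [12]. Others require a smoothness or source condition

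$$x^\dagger-\bar x=\big(F'(x^\dagger)^*F'(x^\dagger)\big)^{\nu}w . \tag{1.5}$$

In the second group the exponent $\nu=1/2$ appears throughout. If $\nu\ge1/2$ and $w$ is small, smoothness of $F$ suffices for the iteratively regularized Gauss–Newton method [2, 4] and for the global minimization of (1.3) [13, 14, 17]. For $\nu<1/2$, and for the logarithmic conditions of exponentially ill-posed problems, the standard proofs return to nonlinearity conditions [4, 9]. Ramlau and Teschke [18] minimize (1.3) through a sequence of replacement functionals. They reach the global minimizer if (1.4) holds with $c=1$ and (1.5) holds with $\nu=1/2$ and a small $w$. They expect that the first assumption can be weakened, and they call a method without the second a "pipe dream".

We show that the exponent $1/2$ is a barrier for all methods that use only $F$ and $F'$, and that each further derivative lowers it by a precise amount. We consider methods which know $y^\delta$ and $\delta$, evaluate $F$ and some of its derivatives at finitely many adaptively chosen points, and have no other access to $F$. Their computing time is unlimited. We replace the power in (1.5) by a general index function $\varphi$, allow $w$ of any size, and ask for one method that converges on a whole class of strongly continuous operators. Theorem 6 gives the answer.

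| Derivatives used | Operators | A convergent method exists |
|---|---|---|
| orders $\le p$, with $1\le p<\infty$ | $C^{p+1}$ | if and only if $\varphi(\lambda)=O(\lambda^{1/(2p)})$ |
| all orders | $C^\infty$ | if and only if $\varphi(\lambda)=O(\lambda^{\nu})$ for some $\nu>0$ |
| all orders | analytic | always, without a source condition |

The negative statements concern convergence itself, with no demand on its rate. They also hold for randomized methods, and they persist for injective, almost linear operators and solutions arbitrarily close to $\bar x$. The positive statements rely on exhaustive search and make no claim of efficiency.

For $\nu=1/2$ we also give a simple iteration. Suppose that $F\in C^2$ has a Lipschitz derivative, that $x^\dagger$ is unique and that $F'(x^\dagger)$ is injective. Then a variant of the scheme in [18] leads to the global minimizer for all small $\delta$, without (1.4) and without smallness of $w$.

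The idea behind the exponent is as follows. A term $\langle x,f\rangle^{p+1}v$ cannot be seen in the first $p$ derivatives at points orthogonal to $f$. At $x=tf$ it creates a singular value of size $t^p$. A solution can therefore have a component $tf$ in an unseen direction, at the price $t/\varphi(t^{2p})$ in the source element. If this price can be made arbitrarily small, a method can be misled infinitely often. If it cannot, the derivatives at an approximation of $x^\dagger$ reveal a finite-dimensional space that contains a much better approximation.

The classical obstructions in regularization theory are of a different kind. Bakushinskii's veto [1] concerns methods that do not know $\delta$, and Vinokurov's theory of regularizability [22] concerns a fixed, completely known map. Hiding a direction orthogonal to all evaluation points is the resisting oracle technique of Nemirovsky and Yudin [15]; see [5, 11] for higher order versions, which bound the number of evaluations. Misleading a method along a sequence is familiar from [3, 20]. We combine these devices with a construction that preserves injectivity and the source condition. We know of no earlier result that shows a source condition to be necessary for the existence of a convergent method, or that relates its exponent to the derivatives used.

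Section 2 defines the problems and the methods. In Section 3 we construct problems that no method can tell apart, and in Section 4 we construct the matching discretization. The main result is proved in Section 5. Section 6 treats the replacement iteration.

## 2 The scope of the problem

The spaces $X,Y$ are real, separable and infinite-dimensional, with orthonormal bases $(e_i)_{i\ge1}$ and $(v_i)_{i\ge1}$. We write $P_N$ for the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_N\}$ and $Q_N=I-P_N$. After a translation, $\bar x=0$. All operators are defined on $X$, continuously Fréchet differentiable and *strongly continuous*:

$$x_n\rightharpoonup x\quad\Longrightarrow\quad F(x_n)\to F(x). \tag{2.1}$$

We call $F$ *analytic* if every point has a neighborhood on which $\|F^{(j)}(x)\|\le M^{j+1}j!$ for all $j$ and some $M$. For $p=\infty$, the symbol $C^{p+1}$ means $C^\infty$.

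A *problem* is a pair $(F,y)$ with $y\in F(X)$. By (2.1), its set $S$ of minimum norm solutions is nonempty. We denote elements of $S$ by $x^\dagger$ and put $A=F'(x^\dagger)$. An *index function* is a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The problem satisfies the source condition $\varphi$ if

$$x^\dagger=\varphi(A^*A)\,w\qquad\text{for some }x^\dagger\in S,\ w\in X . \tag{2.2}$$

For $1\le p\le\infty$, a *method of order $p$* is a rule of the following form.

1. It receives $y^\delta$ and $\delta>0$.
2. From the information gathered so far, it either chooses a point $q\in X$, or stops and returns $x^\delta\in X$.
3. If it has chosen $q$, it receives $F(q)$ and the complete multilinear maps $F^{(j)}(q)$ for all $j\le p$, and goes back to 2.

The rule may perform arbitrary operations. It may depend on anything common to the class of problems under consideration, such as $\varphi$ or uniform bounds on $F'$, $F''$ and $x^\dagger$. The method *converges* for $(F,y)$ if it stops for all sufficiently small $\delta$ and all $y^\delta$ with (1.2), and $\operatorname{dist}(x^\delta,S)\to0$ uniformly in $y^\delta$ as $\delta\to0$.

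A *randomized* method is a family of methods indexed by a probability space. For fixed $F,y^\delta,\delta$, the evaluation points, their number and the output are required to be measurable. It converges if, for each $\eta>0$, the probability of stopping with $\operatorname{dist}(x^\delta,S)\le\eta$ tends to one uniformly in $y^\delta$. Methods are deterministic unless stated otherwise.

We need two preliminary facts. The first is the classical convergence argument of [6, 19]. Put

$$E_\alpha(x)=J_\alpha(x)-\alpha\|x^\dagger\|^2,\qquad U_\alpha(K)=\{x\in X:\ E_\alpha(x)\le K\alpha^2\}. \tag{2.3}$$

If $\delta\le\alpha$, then $x^\dagger$ and all global minimizers of $J_\alpha$ belong to $U_\alpha(1)$.

**Lemma 1** *For fixed $K\ge1$, we have $\sup\{\operatorname{dist}(x,S):x\in U_\alpha(K)\}\to0$ as $\alpha\to0$, uniformly in $\delta\le\alpha$ and $y^\delta$.*

*Proof.* Let $x_n\in U_{\alpha_n}(K)$ with $\delta_n\le\alpha_n\to0$. Then $F(x_n)\to y$ and $\limsup\|x_n\|\le\|x^\dagger\|$. By (2.1), the limit of any weakly convergent subsequence is a solution of norm at most $\|x^\dagger\|$, so it lies in $S$. The norms then converge too, and the subsequence converges strongly. □

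The second extends the familiar compactness of $F'(x)$, cf. [21]. For a bounded $j$-linear map $\Psi$ on $X$ let

$$|\Psi|_N=\sup\{\|\Psi(Q_Nh_1,h_2,\dots,h_j)\|:\ \|h_1\|,\dots,\|h_j\|\le1\}.$$

**Lemma 2** *Let $F\in C^j$ with $j\ge1$, and let $x\in X$. Then $h\mapsto F^{(j)}(x)h^j$ is strongly continuous, and $|F^{(j)}(x)|_N\to0$ as $N\to\infty$.*

*Proof.* By Taylor's formula,

$$\frac1{j!}F^{(j)}(x)h^j=\lim_{\tau\to0}\tau^{-j}\Big(F(x+\tau h)-\sum_{i<j}\frac{\tau^i}{i!}F^{(i)}(x)h^i\Big)$$

uniformly for $h$ in bounded sets. Such limits preserve strong continuity, so the first claim follows by induction on $j$. By polarization, $F^{(j)}(x)$ maps weakly convergent sequences of $j$-tuples to strongly convergent sequences.

If the second claim failed, there would be vectors $h_1^N,\dots,h_j^N$ in the unit ball for which $F^{(j)}(x)(Q_Nh_1^N,h_2^N,\dots,h_j^N)$ stays away from zero along a subsequence. We may assume that all arguments converge weakly. Since $Q_Nh_1^N\rightharpoonup0$, this is a contradiction. □

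## 3 On the construction of indistinguishable problems

Fix $1\le p\le\infty$. For $k\ge1$ let $p_k=p$ if $p$ is finite, and $p_k=k$ otherwise. In this section we assume

$$\limsup_{\lambda\to0}\ \varphi(\lambda)\,\lambda^{-1/(2p_k)}=\infty\qquad\text{for all }k. \tag{3.1}$$

This is the negation of the condition in the corresponding row of the table.

Let $T$ be any compact linear operator of the form

$$Te_i=\sigma_iv_i,\qquad 0<\kappa\sigma_i\le\sigma_{i+1}\le\sigma_i,\qquad\sigma_i\to0, \tag{3.2}$$

with $\kappa\in(0,1)$. Both polynomial and exponential decay are allowed. Choose $\varrho>0$ and $0<\varepsilon\le\min\{1,\kappa\varrho/4\}$, and put $\varepsilon_k=2^{-k}\varepsilon$. We use one of two profiles:

- **(P)** $p<\infty$ and $\chi(s)=s^{p+1}/(p+1)$;
- **(S)** $\chi\in C^\infty(\mathbb R)$ has compact support in $(1/2,2)$, and $\chi(1)=\chi'(1)=1$.

In both cases $\chi'(1)=1$ and $0<\chi(1)\le1$. Let $\mathcal F$ be the set of all empty, finite or infinite sums

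$$F=T+G_1+G_2+\cdots,\qquad G_k(x)=\gamma_kt_k\,\chi\big(\langle x,f_k\rangle/t_k\big)\,v_{a_k}. \tag{3.3}$$

Here $0<t_k\le1$ and $\gamma_k=\varepsilon_kt_k^{p_k}$. The vector $f_k$ is a unit vector in $\operatorname{span}\{e_i:i\in I_k\}$, and the finite index sets $\{a_1\},I_1,\{a_2\},I_2,\dots$ are pairwise disjoint. Put $X_k=\operatorname{span}\{e_i:i\in I_k\cup\{a_k\}\}$.

**Lemma 3** *Every $F\in\mathcal F$ has the following properties.*

*(a) $F$ is strongly continuous and of class $C^{p+1}$, and (3.3) may be differentiated termwise up to this order. In case (P), $F$ is a polynomial of degree at most $p+1$.*

*(b) On the unit ball, $F-T$ and its first two derivatives are bounded by $c_\chi\varepsilon$, where $c_\chi$ depends only on $\chi$.*

*(c) $F$ is injective, and so is $F'(x)$ for every $x$.*

*(d) Each $X_k$, and each line $\mathbb Re_i$ with an unused index $i$, is invariant under $F'(x)^*F'(x)$.*

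*Proof.* In case (P) we have $G_k(x)=\varepsilon_k\langle x,f_k\rangle^{p+1}v_{a_k}/(p+1)$. In case (S),

$$\|G_k^{(j)}(x)\|\le\|\chi^{(j)}\|_\infty\,\varepsilon_k\,t_k^{p_k+1-j}\le\|\chi^{(j)}\|_\infty\,\varepsilon_k\qquad(0\le j\le p_k+1).$$

Hence the series and its derivatives of each finite order $j\le p+1$ converge uniformly on bounded sets. Since $T$ and all $G_k$ are strongly continuous, (a) and (b) follow.

If $i$ is none of the $a_k$, then $\langle F(x),v_i\rangle=\sigma_i\langle x,e_i\rangle$. These coefficients determine all $\langle x,f_k\rangle$, hence all $G_k(x)$, hence $Tx$ and $x$. The same argument applies to $F'(x)$, which proves (c).

Finally, $F'(x)$ maps $X_k$ into $TX_k$ and agrees with $T$ on the unused basis vectors. These images are mutually orthogonal, which gives (d). □

Call a pair $(F,x)\in\mathcal F\times X$ *admissible* if $x=\varphi(F'(x)^*F'(x))w$ for some $w$ and

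$$|\langle F(x),v_i\rangle|\le2\varrho\,\sigma_i\qquad\text{for all }i. \tag{3.4}$$

An admissible pair is *far* if $\kappa\varrho\le\|x\|\le2\varrho$. It is *near* if $\|x\|\le2\varepsilon$ and $w$ can be chosen with $\|w\|\le2\varepsilon$.

A *test* is a method whose output is one of the words "near" and "far". It is *correct* for $(F,x)$ if the probability of stopping with the right word tends to one as $\delta\to0$, uniformly over $\|y^\delta-F(x)\|\le\delta$. For a deterministic test, the probability space has one point.

**Proposition 4** *Assume (3.1). No test of order $p$ is correct for all near and all far pairs. In case (S) this also holds for randomized tests.*

*Proof.* Suppose that a test is correct for all far pairs. We construct a near pair for which it is not correct. Put $\delta_0=1$, and suppose that $G_l$, vectors $\xi_l\in X_l$ and numbers $\delta_l$ have been chosen for $l<k$. The construction will ensure that

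$$\langle\xi_l,f_l\rangle=t_l,\qquad\|\xi_l\|\le2t_l\le2\varepsilon_l,\qquad\chi(1)\gamma_lt_l\le\varrho\,\sigma_{a_l}. \tag{3.5}$$

Write $F_k=T+\sum_{l<k}G_l$ and $\zeta_l=T\xi_l+\chi(1)\gamma_lt_lv_{a_l}$.

*Step 1: the scales.* For $\gamma=\varepsilon_kt^{p_k}$ we have $\varphi(\gamma^2)/t=\varepsilon_k^{1/p_k}\varphi(\gamma^2)\gamma^{-1/p_k}$. By (3.1), there are therefore arbitrarily small $t_k$ with

$$t_k\le\varepsilon_k,\qquad t_k\le\varepsilon_k\,\varphi(\gamma_k^2). \tag{3.6}$$

Let $a_k$ be the largest index with $\varrho\,\sigma_{a_k}\ge\chi(1)\gamma_kt_k$. It tends to infinity as $t_k\to0$. We take $t_k$ so small that $a_k$ exceeds all indices used before and $2\varrho\,\sigma_{a_k}\le\delta_{k-1}/4$. By (3.2),

$$\kappa\varrho\le\chi(1)\gamma_kt_k/\sigma_{a_k}\le\varrho .$$

Since $t_k\le\kappa\varrho$, it follows that $\sigma_{a_k}\le\gamma_k$, and hence

$$c_k:=\frac{\chi(1)\gamma_kt_k}{\sigma_{a_k}}+\frac{t_k\sigma_{a_k}}{\gamma_k}\in[\kappa\varrho,\ \varrho+\varepsilon].$$

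*Step 2: a far pair.* Set

$$x_k=\sum_{l<k}\xi_l+c_ke_{a_k},\qquad y_k=F_k(x_k)=\sum_{l<k}\zeta_l+c_k\sigma_{a_k}v_{a_k}. \tag{3.7}$$

By Lemma 3, $x_k$ lies in a finite-dimensional invariant subspace of the injective operator $F_k'(x_k)^*F_k'(x_k)$. It therefore satisfies the source condition. From (3.5) we obtain (3.4) and $\kappa\varrho\le\|x_k\|\le\varrho+3\varepsilon\le2\varrho$. Thus $(F_k,x_k)$ is far.

Choose $\delta_k\le\delta_{k-1}/2$ so that the test, applied to $(F_k,y_k,\delta_k)$, stops with "far" on an event $\Omega_k$ of probability at least $1-2^{-k}$. We call this *run $k$*.

*Step 3: an unseen direction.* Let $b>a_k$ be a large index, to be fixed in Step 4.

In case (P), runs $1,\dots,k$ use a finite number $n$ of evaluation points. Put $I_k=\{b,\dots,b+n\}$ and choose $f_k$ orthogonal to all these points. Then $G_k$ and its first $p$ derivatives vanish at them. Put $\Omega_k'=\emptyset$.

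In case (S), put $I_k=\{b\}$ and $f_k=e_b$. Let $\Omega'_k$ be the event that, for some $j\le k$, $\Omega_j$ occurs and run $j$ uses a point $q$ with $|\langle q,e_b\rangle|\ge t_k/2$. On $\Omega_j$ that run uses finitely many points, and $e_b\rightharpoonup0$. Hence $\Omega_k'$ has probability at most $2^{-k}$ for all large $b$. On $\Omega_j\setminus\Omega_k'$, the map $G_k$ and all its derivatives vanish at the points of run $j$.

*Step 4: a small vector with almost the same data.* We drop the index $k$ from $a,f,t,\gamma$. Put $m=\sigma_ae_a+\gamma f$, so that $\gamma\le\|m\|\le\sqrt2\,\gamma$. Let $F\in\mathcal F$ contain the term $G_k$, and let $\langle x,f\rangle=t$. Then the restriction of $F'(x)^*F'(x)$ to $X_k$ is

$$h\mapsto\langle m,h\rangle m+Dh,\qquad De_a=0,\quad De_i=\sigma_i^2e_i\quad(i\in I_k). \tag{3.8}$$

Its largest eigenvalue satisfies $\lambda_k\ge\|m\|^2\ge\gamma^2$. Let $u$ be a corresponding unit eigenvector with $\langle m,u\rangle\ge0$. The eigenvalue equation shows that $u$ has distance at most $\sigma_b^2/\gamma^2$ from the line $\mathbb Rm$. Thus $\big\|u-m/\|m\|\big\|\to0$ as $b\to\infty$, whatever $f$ was chosen in Step 3.

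Since $\langle m,f\rangle=\gamma$, the vector $\xi_k=tu/\langle u,f\rangle$ is defined for large $b$, and $\|\xi_k-tm/\gamma\|\to0$. By the definition of $c_k$,

$$\zeta_k-c_k\sigma_av_a=T(\xi_k-tm/\gamma)+t\,Tf,$$

and $\|Tf\|\le\sigma_b$. We fix $b$ so large that the bound in Step 3 holds, $\|\xi_k\|\le2t$, and

$$\|\zeta_k-c_k\sigma_av_a\|\le\delta_k/4. \tag{3.9}$$

Now (3.5) holds for $l=k$, and the induction step is complete.

*Step 5: the limit.* Let $F=T+\sum_kG_k$ and $x^\dagger=\sum_k\xi_k$. Then $\|x^\dagger\|\le2\varepsilon$, and $y=F(x^\dagger)=\sum_k\zeta_k$ satisfies (3.4). By (3.8), each $\xi_k$ is an eigenvector of $A^*A$ with eigenvalue $\lambda_k$. Hence $x^\dagger=\varphi(A^*A)w$ for $w=\sum_k\xi_k/\varphi(\lambda_k)$, and (3.6) gives

$$\|w\|\le\sum_k\frac{2t_k}{\varphi(\gamma_k^2)}\le2\varepsilon .$$

So $(F,x^\dagger)$ is near.

By (3.7), (3.9) and Step 1, we have $\|y_{k+1}-y_k\|\le\delta_k/2$ and $y_k\to y$. Consequently $\|y_k-y\|\le\delta_k$, so $y_k$ is legitimate data for $(F,y)$ at noise level $\delta_k$.

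On $\Omega_k\setminus\bigcup_{l\ge k}\Omega'_l$, the difference $F-F_k=\sum_{l\ge k}G_l$ and its derivatives up to order $p$ vanish at every point of run $k$. On this event the test, applied to $(F,y_k,\delta_k)$, repeats run $k$ step by step and answers "far". The event has probability at least $1-3\cdot2^{-k}$, and $\delta_k\to0$. Hence the test is not correct for $(F,x^\dagger)$. □

## 4 On the adaptive choice of the discretization

Minimization of $J_\alpha$ over $P_NX$ is a regularization if $N$ grows fast enough, see [16]. However, the required growth depends on the unknown quantity $\|F(P_Nx^\dagger)-y\|$. We now show that the derivatives of $F$ determine a sufficient growth, without any use of the data.

Fix $1\le p\le\infty$ and put $N_1=1$. For $n=1,2,\dots$ proceed as follows.

1. Choose a finite set $\Gamma_n\subset P_{N_n}X$ that is $2^{-n}$-dense in the ball of radius $n$ about $0$ in $P_{N_n}X$.
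2. Let $N_{n+1}$ be the least integer $N>N_n$ with

$$|F^{(j)}(q)|_N\le2^{-n^2}\qquad\text{for all }q\in\Gamma_n,\quad1\le j\le\min\{p,n\}. \tag{4.1}$$

This integer exists by Lemma 2. The construction of $\Gamma_n$ takes finitely many evaluations of order at most $p$.

**Proposition 5** *Assume one of the following:*

*(a) $F\in C^{p+1}$ and $x^\dagger=(A^*A)^{1/(2r)}w$ for some integer $1\le r\le p$;*

*(b) $p=\infty$ and $F$ is analytic.*

*Then $\|F(P_{N_n}x^\dagger)-y\|=O(2^{-n})$.*

*Proof.* Put $d_n=\|Q_{N_n}x^\dagger\|$ and $\rho_n=d_n+2^{-n}$. Both tend to zero. Let $n$ be so large that $n\ge\|x^\dagger\|$ and $\rho_n\le1$, and write $Q=Q_{N_{n+1}}$. Choose $q\in\Gamma_n$ with $\|q-P_{N_n}x^\dagger\|\le2^{-n}$.

Let $x$ lie on the segment from $P_{N_{n+1}}x^\dagger$ to $x^\dagger$. Then $\|x-q\|\le\rho_n$, and both $x$ and $q$ are within $\rho_n$ of $x^\dagger$. For $1\le r\le\min\{p,n\}$ we expand $F'(x)Q$ about $q$ to order $r-1$. By (4.1) and $\sum_j\rho_n^j/j!<3$,

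$$\|F'(x)Q\|\le3\cdot2^{-n^2}+\frac{\rho_n^{\,r}}{r!}\sup_{\|z-x^\dagger\|\le\rho_n}|F^{(r+1)}(z)|_{N_{n+1}} . \tag{4.2}$$

In case (a) we keep $r$ fixed. The supremum tends to zero, by the continuity of $F^{(r+1)}$ and Lemma 2 at $x^\dagger$. Since $\rho_n\ge2^{-n}$, taking $x=x^\dagger$ gives $\|AQ\|=o(\rho_n^r)$. The interpolation inequality $\|(A^*A)^{1/(2r)}h\|\le\|Ah\|^{1/r}\|h\|^{1-1/r}$ now yields

$$d_{n+1}=\|Q(A^*A)^{1/(2r)}w\|\le\|(A^*A)^{1/(2r)}Q\|\,\|w\|\le\|AQ\|^{1/r}\|w\|=o(d_n+2^{-n}).$$

Thus $2^{n+1}d_{n+1}\le\frac12(2^nd_n+1)$ for large $n$, and $d_n=O(2^{-n})$. The claim follows because $F$ is Lipschitz near $x^\dagger$.

In case (b) we take $r=n$. For large $n$, the last term of (4.2) is at most $(n+1)M^{n+2}\rho_n^{\,n}$. This is $O(2^{-n})$ because $\rho_n\to0$. Integration of $F'(x)Qx^\dagger$ along the segment gives $\|y-F(P_{N_{n+1}}x^\dagger)\|=O(2^{-n})$. □

## 5 Convergence properties of methods with finitely many evaluations

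The two constructions together give the main result.

**Theorem 6** *Let $\varphi$ be an index function. For problems with strongly continuous operators, the following statements hold.*

*(i) Let $1\le p<\infty$. A method of order $p$ that converges for all problems with $F\in C^{p+1}$ and (2.2) exists if and only if $\varphi(\lambda)=O(\lambda^{1/(2p)})$ as $\lambda\to0$.*

*(ii) A method of order $\infty$ that converges for all problems with $F\in C^\infty$ and (2.2) exists if and only if $\varphi(\lambda)=O(\lambda^\nu)$ as $\lambda\to0$ for some $\nu>0$.*

*(iii) There is a method of order $\infty$ that converges for all problems with analytic $F$.*

*The nonexistence statements in (i) and (ii) include randomized methods. For any $T$ as in (3.2) and any $\eta>0$, they remain true if we require in addition that $F$ and all $F'(x)$ be injective, that $\|x^\dagger\|\le\eta$, and that $F-T$ and its first two derivatives be bounded by $\eta$ on the unit ball. For deterministic methods in (i), we may further require that $F$ be a polynomial of degree at most $p+1$.*

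*Proof.* For existence we use the following method. Given $\delta$, let $n\ge1$ be the least integer with $2^{-n}\le\delta^2$. Construct $\Gamma_n$ as in Section 4, and return a minimizer $x^\delta$ of $J_\delta$ over this finite set.

If $\varphi(\lambda)=O(\lambda^{1/(2r)})$, the spectral theorem shows that (2.2) implies $x^\dagger\in\mathcal R((A^*A)^{1/(2r)})$. Hence Proposition 5 applies in all three cases. In (i) we take $r=p$, and in (ii) any integer $r\ge1/(2\nu)$.

For small $\delta$ there is $z\in\Gamma_n$ within $\delta^2$ of $P_{N_n}x^\dagger$. It satisfies $\|z\|\le\|x^\dagger\|+\delta^2$ and $\|F(z)-y\|=O(\delta^2)$. Therefore

$$J_\delta(x^\delta)\le J_\delta(z)\le\delta\|x^\dagger\|^2+2\delta^2$$

for small $\delta$, and Lemma 1 gives convergence.

If the condition on $\varphi$ in (i) or (ii) fails, then (3.1) holds. Choose $\varrho\le\eta/2$, and choose $\varepsilon$ as in Section 3 with $c_\chi\varepsilon\le\eta$. By Lemma 3, every near or far pair defines a problem with (2.2) and all the additional properties. The solutions of near pairs have norm at most $\kappa\varrho/2$, and those of far pairs have norm at least $\kappa\varrho$. A convergent method would therefore give a correct test: answer "far" exactly when $\|x^\delta\|>3\kappa\varrho/4$. This contradicts Proposition 4. Profile (S) covers randomized methods, and profile (P) gives the last assertion. □

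The same argument rules out even a rough minimization of the Tikhonov functional.

**Corollary 7** *Assume (3.1) and let $K\ge1$. No method of order $p$ achieves $J_\delta(x^\delta)\le K\min J_\delta$ for every problem with injective $F\in C^\infty$ and (2.2), all sufficiently small $\delta$ (depending on the problem), and all $y^\delta$ with (1.2).*

*Proof.* Use (P) if $p<\infty$ and (S) otherwise, and take $\varepsilon\le\kappa\varrho/(4\sqrt K)$. Suppose that such a method exists. For a near pair, $\|x^\delta\|^2\le K(\delta+4\varepsilon^2)$, so $\limsup\|x^\delta\|\le\kappa\varrho/2$. For a far pair, $x^\delta$ is bounded and $F(x^\delta)\to y$. By (2.1) and injectivity, $x^\delta$ converges weakly to the solution, so $\liminf\|x^\delta\|\ge\kappa\varrho$. This again gives a correct test. □

The near pair in Proposition 4 has a small source element, but the source elements of the far pairs are not uniformly bounded. We next show that a smallness assumption on $w$ does not remove the barrier if, as usual in Tikhonov regularization, only the minimum norm solution is required to be unique.

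**Theorem 8** *Assume (3.1) and let $0<\eta\le1$. No method of order $p$ converges for all problems with the following properties: the operator is of class $C^\infty$ and its second derivative is bounded by $3$ on the unit ball; the minimum norm solution $x^\dagger$ is unique and the derivative at $x^\dagger$ is injective; $\|x^\dagger\|\le\eta$; and (2.2) holds with $\|w\|\le\eta$.*

*Proof.* By (3.1), $\varphi(s^2)/s$ is unbounded as $s\to0$. Choose $0<s_0\le\eta/2$ with $s_0/\varphi(s_0^2)\le\eta/2$. The function $\psi(\tau)=\tau\min\{1,\varphi(\tau^2)\}$ is an increasing homeomorphism of $[0,\infty)$. For $0<\mu\le1/32$ put

$$\sigma_i=\mu^24^{-i},\qquad\tau_i=\psi^{-1}(\mu2^{-i}),\qquad Be_i=\tau_iv_i .$$

Then $B$ is compact and injective. We apply Section 3 with $\kappa=1/4$, $\varrho=8s_0$ and $\varepsilon\le s_0/4$, using (P) if $p<\infty$ and (S) otherwise.

Let $\theta$ be the cubic polynomial with $\theta(0)=\theta'(0)=\theta'(s_0)=0$ and $\theta(s_0)=1$. For $F\in\mathcal F$ define

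$$H(s,x)=\big(s(s-s_0),\ (1-\theta(s))F(x)+\theta(s)Bx\big).$$

This is a strongly continuous $C^\infty$ map from $\mathbb R\times X\cong X$ to $\mathbb R\times Y\cong Y$. By Lemma 3(b), we have $\|H''\|\le3$ on the unit ball for all $F\in\mathcal F$, once $\mu$ and $\varepsilon$ are small enough.

Let $(F,x)$ be near or far, and put $y=F(x)$. By (3.4),

$$\sum_i\frac{|\langle y,v_i\rangle|}{\psi(\tau_i)}\le2\varrho\mu\le\frac{s_0}2 .$$

Hence $u=B^{-1}y$ exists and $u=\varphi(B^*B)w'$, with $\|u\|,\|w'\|\le s_0/2$. The equation $H=(0,y)$ has exactly two solutions, $(0,x)$ and $(s_0,u)$. The derivatives of $H$ there are the injective operators $\operatorname{diag}(-s_0,F'(x))$ and $\operatorname{diag}(s_0,B)$.

For a near pair, $\|x\|\le s_0/2$. The minimum norm solution is then $(0,x)$, with a source element of norm at most $2\varepsilon\le\eta$. For a far pair, $\|x\|\ge2s_0$. The minimum norm solution is then $(s_0,u)$, with a source element of norm at most $s_0/\varphi(s_0^2)+s_0/2\le\eta$. In both cases its norm is at most $\eta$.

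An evaluation of $H$ of order $p$ is computed from one of $F$. A convergent method, applied to $H$ and $(0,y^\delta)$, would thus give a correct test: answer "far" exactly when the first component of the output exceeds $s_0/2$. This contradicts Proposition 4. □

The restrictions in Theorems 6 and 8 cannot be imposed simultaneously. From now on we use the standard assumption

$$\|F'(x)-F'(z)\|\le L\|x-z\|. \tag{5.1}$$

**Proposition 9** *Let $\varphi$ and $R>0$ be given. There is a method of order one that converges for all problems with (5.1) which have exactly one solution and satisfy (2.2) with $\|x^\dagger\|,\|w\|\le R$.*

*Proof.* Run through a dense sequence of pairs $(z,u)$ with $\|z\|,\|u\|\le R$. Return the first $z$ for which

$$\|F(z)-y^\delta\|<2\delta,\qquad\|z-\varphi(F'(z)^*F'(z))u\|<\delta .$$

These conditions are open and hold at $(x^\dagger,w)$, so the search stops. Let $(z_n,u_n)$ be the accepted pairs for $\delta_n\to0$. By (2.1) and uniqueness, $z_n\rightharpoonup x^\dagger$. For unit vectors $h_n$ and $\tau>0$,

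$$\tau\|(F'(z_n)-A)h_n\|\le\|F(z_n+\tau h_n)-F(x^\dagger+\tau h_n)\|+\|F(z_n)-y\|+L\tau^2 .$$

The first two terms on the right tend to zero along every subsequence on which $h_n$ converges weakly. As $\tau$ is arbitrary, $\|F'(z_n)-A\|\to0$. Therefore $z_n-\varphi(A^*A)u_n\to0$. Since $\varphi(A^*A)$ is compact, $z_n\to x^\dagger$ strongly. □

We stress that the negative results concern classes of operators that are accessed through evaluations. Further knowledge about $F$ can replace the source condition. For example, let $F=\tilde F\circ\iota$, where $\tilde F$ is locally Lipschitz and the compact linear map $\iota$ is known to the method. One can then choose $N$ from $\|\iota Q_N\|\le\delta^2$ and argue as in the proof of Theorem 6. Nonlinearity conditions such as (1.4) are another form of such knowledge.

## 6 Application to the replacement iteration

For methods of order one, Theorem 6 singles out the condition

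$$x^\dagger=A^*\omega , \tag{6.1}$$

which is equivalent to (1.5) with $\nu=1/2$. Under a nondegeneracy assumption, this threshold is attained by a simple iteration. In this section we assume:

**(H)** $F\in C^2$ satisfies (2.1) and (5.1), the minimum norm solution $x^\dagger$ is unique, $A$ is injective, and (6.1) holds with some $\omega\in Y$ of arbitrary size.

Second order conditions are known to be able to replace the smallness of $\omega$ in error estimates [10]. Under (H), a suitable estimate holds automatically. Write $R(x,z)=F(z)-F(x)-F'(x)(z-x)$.

**Lemma 10** *Assume (H). For every $\epsilon>0$ there are $\Lambda>0$ and a ball about $x^\dagger$ in which*

$$\|R(x,z)\|\le\epsilon\|z-x\|^2+\Lambda\|F(z)-F(x)\|^2 . \tag{6.2}$$

*Proof.* There is $\Lambda$ with $\|F''(x^\dagger)h^2\|\le\epsilon\|h\|^2+\Lambda\|Ah\|^2$ for all $h$. Otherwise there would be unit vectors $h_n$ with $Ah_n\to0$ and $\|F''(x^\dagger)h_n^2\|>\epsilon$. Injectivity of $A$ would give $h_n\rightharpoonup0$, contrary to Lemma 2.

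Choose the ball so that $\|F''(x)-F''(x^\dagger)\|\le\epsilon/2$ and $\Lambda\|F'(x)-A\|^2\le\epsilon/4$ in it. For $h=z-x$, Taylor's formula gives

$$\|R(x,z)\|\le\tfrac34\epsilon\|h\|^2+\tfrac12\Lambda\|Ah\|^2,\qquad\tfrac12\Lambda\|Ah\|^2\le\Lambda\|F(z)-F(x)\|^2+\tfrac14\epsilon\|h\|^2 .$$

Together these prove (6.2). □

Let $g_\alpha(x)=F'(x)^*(F(x)-y^\delta)+\alpha x$, which is half the gradient of $J_\alpha$.

**Lemma 11** *Assume (H). For each $K\ge1$ there are $M=M(K)>0$ and $\bar\alpha(K)>0$ such that, for $\delta\le\alpha\le\bar\alpha(K)$ and $x,z\in U_\alpha(K)$,*

$$\|F(x)-y^\delta\|\le M\alpha,\qquad\|x-x^\dagger\|^2\le M\alpha,\qquad E_\alpha(x)\ge-M\alpha^2, \tag{6.3}$$

$$J_\alpha(z)\ge J_\alpha(x)+2\langle g_\alpha(x),z-x\rangle+\tfrac\alpha2\|z-x\|^2 . \tag{6.4}$$

*Proof.* Apply Lemma 10 with $4\epsilon\|\omega\|\le1$. By Lemma 1, $U_\alpha(K)$ lies in the corresponding ball for small $\alpha$. With $e=x-x^\dagger$ and $\Delta=\|F(x)-y\|$, we obtain from (6.1) and (6.2)

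$$\|x\|^2-\|x^\dagger\|^2=\|e\|^2+2\langle\omega,Ae\rangle\ge\tfrac12\|e\|^2-2\|\omega\|\Delta-2\|\omega\|\Lambda\Delta^2 .$$

Moreover $\|F(x)-y^\delta\|^2\ge\Delta^2/2-\alpha^2$. If $8\alpha\|\omega\|\Lambda\le1$, it follows that

$$K\alpha^2\ge E_\alpha(x)\ge\big(\Delta/2-2\alpha\|\omega\|\big)^2+\tfrac\alpha2\|e\|^2-(1+4\|\omega\|^2)\alpha^2 .$$

This proves (6.3). Next we expand the squares, as in [18, (5.10)]:

$$\begin{aligned}J_\alpha(z)-J_\alpha(x)={}&2\langle g_\alpha(x),z-x\rangle+\|F(z)-F(x)\|^2+\alpha\|z-x\|^2\\&+2\langle F(x)-y^\delta,R(x,z)\rangle .\end{aligned}$$

Apply Lemma 10 again, now with $\epsilon=1/(4M)$. Decrease $\bar\alpha(K)$ so that $U_\alpha(K)$ lies in the new ball and $2M\alpha\Lambda\le1$ for the new $\Lambda$. The last term is then at least $-\frac\alpha2\|z-x\|^2-\|F(z)-F(x)\|^2$, and (6.4) follows. □

In [18], the replacement functional at the current iterate $x$ is minimized by a fixed point iteration whose first step is

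$$x^+=\frac{F'(x)^*(y^\delta-F(x))+Cx}{C+\alpha}=x-\frac{g_\alpha(x)}{C+\alpha}. \tag{6.5}$$

We use this step together with the continuation in $\alpha$ from [17, 18], and add a comparison with trial points. Fix a dense sequence $z_0=0,z_1,z_2,\dots$ in $X$. For $0<\delta\le1$ the algorithm is the following.

- Evaluate $F(z_i)$ for $i\le1/\delta$. Set $x=0$ and $C=1$.
- For $\alpha=1,\frac12,\frac14,\dots$, as long as $\alpha\ge\delta$:
  - Replace $x$ by a point with the least value of $J_\alpha$ among $x$ and the $z_i$, $i\le1/\delta$.
  - While $\|g_\alpha(x)\|>\alpha^{3/2}$, compute $x^+$ from (6.5). If $J_\alpha(x^+)\le J_\alpha(x)-\|g_\alpha(x)\|^2/(C+\alpha)$, set $x=x^+$. Otherwise double $C$.
- Return $x^\delta=x$.

No constant of the problem has to be known.

**Theorem 12** *Assume (H). The algorithm stops. As $\delta\to0$, it satisfies $\|x^\delta-x^\dagger\|=O(\sqrt\delta)$ and uses $O(1/\delta)$ evaluations of $F$ and applications of $F'(x)^*$.*

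*For all sufficiently small $\delta$ and the final parameter $\alpha\in[\delta,2\delta)$, the functional $J_\alpha$ has a unique global minimizer. Every sequence that starts at $x^\delta$, does not increase $J_\alpha$ and has $g_\alpha\to0$ converges to this minimizer.*

*Proof.* Since $z_0=0$ is a trial point, the iterates at level $\alpha$ satisfy

$$\alpha\|x\|^2\le J_\alpha(x)\le(\|F(0)-y\|+1)^2. \tag{6.6}$$

If the iterates lie in a bounded set, then by (5.1) they and the tentative points $x^+$ lie in a ball on which $g_\alpha$ has a Lipschitz constant $\ell\ge1$, uniformly in $\alpha,\delta\le1$. There

$$J_\alpha(x^+)\le J_\alpha(x)-\Big(2-\frac{\ell}{C+\alpha}\Big)\frac{\|g_\alpha(x)\|^2}{C+\alpha}.$$

So every step with $C\ge\ell$ is accepted, and $C\le2\ell$ throughout. Each accepted step lowers $J_\alpha$ by at least $\alpha^3/(2\ell+1)$. For fixed $\delta$, the iterates are bounded by (6.6), and hence the algorithm stops.

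Put $K_1=2(3+M(3)^2)$. Fix a level $\alpha_*=2^{-n_*}\le\min\{\bar\alpha(3),\bar\alpha(K_1)\}$, and a trial point $z_i$ with

$$\|F(z_i)-y\|\le\alpha_*,\qquad\|z_i\|^2\le\|x^\dagger\|^2+\alpha_* .$$

Neither depends on $\delta$. Let $\delta\le\alpha_*$ be so small that $i\le1/\delta$. Then $E_{\alpha_*}(z_i)\le5\alpha_*^2$, so the inner loop at level $\alpha_*$ starts in $U_{\alpha_*}(K_1)$.

Suppose that the inner loop at a level $\alpha\le\alpha_*$ starts in $U_\alpha(K_1)$. It remains there, because $J_\alpha$ does not increase. At its last point $x$, inequality (6.4) with $z=x^\dagger$ gives

$$E_\alpha(x)\le E_\alpha(x^\dagger)+\frac2\alpha\|g_\alpha(x)\|^2\le3\alpha^2 .$$

By (6.3) with $K=3$,

$$E_{\alpha/2}(x)=\tfrac12E_\alpha(x)+\tfrac12\|F(x)-y^\delta\|^2\le K_1(\alpha/2)^2 .$$

The next inner loop therefore starts in $U_{\alpha/2}(K_1)$. By induction, $x^\delta\in U_\alpha(3)$ at the final level, and (6.3) gives $\|x^\delta-x^\dagger\|^2\le2M(3)\delta$.

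The iterates are bounded independently of $\delta$, by (6.6) for $\alpha>\alpha_*$ and by (6.3) for $\alpha\le\alpha_*$. Thus $\ell$, the number of rejected steps and the number of steps at levels above $\alpha_*$ are bounded independently of $\delta$. At a level $\alpha\le\alpha_*$, the inner loop lowers $J_\alpha$ by at most $(K_1+M(K_1))\alpha^2$, so it accepts $O(1/\alpha)$ steps. Summing over the levels and counting the trial points, we obtain $O(1/\delta)$ evaluations.

Finally, $J_\alpha$ is coercive and weakly sequentially lower semicontinuous, so it has a global minimizer $x_\alpha$. This point lies in $U_\alpha(1)$ and satisfies $g_\alpha(x_\alpha)=0$. Adding (6.4) for $(x,x_\alpha)$ and for $(x_\alpha,x)$ gives

$$\|x-x_\alpha\|\le\frac2\alpha\|g_\alpha(x)\|\qquad\text{for all }x\in U_\alpha(3).$$

Both remaining assertions follow. □

The replacement iteration of Ramlau and Teschke does not increase $J_\alpha$ and drives $g_\alpha$ to zero [18, Corollary 3 and (5.3)]. Under (H) and for small $\delta$, it therefore converges from $x^\delta$ to the global minimizer. Uniqueness, injectivity and the trial points take the place of their cone condition and of their bound $L\|\omega\|<1/3$. The statement is asymptotic. Its constants, and the noise level below which it applies, depend on the problem and on the trial points.

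Condition (6.1) itself cannot be relaxed to a smaller exponent. The Landweber, Levenberg–Marquardt, Gauss–Newton and replacement iterations are all methods of order one, provided that their parameters and stopping rules use only the data, fixed constants and quantities already computed. By Theorem 6, for each such method and each $\nu<1/2$ there is a problem satisfying (1.5) on which the method fails to stop or fails to converge. That problem has an injective operator of degree at most two and meets every requirement of (H) other than (6.1).
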